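# THE PRICE OF SIMULTANEOUS MINIMAX ESTIMATION OF LINEAR FUNCTIONALS IN THE CONVOLUTION MODEL

Claude

*Autonomous unpublished manuscript*

We observe $Y_i=X_i+\varepsilon_i$, $i=1,\dots,n$, in $\mathbb R^d$, where the $X_i$ have an arbitrary unknown density $g$ and the errors have a known density. We ask whether a single estimator $\widehat g$ can make $\int F\widehat g$ minimax for $\int Fg$ for all bounded $F$ at once. The smallest factor that must be lost is called the price. For even, positive, continuous error densities dominated by an integrable power, we prove that deconvolution kernel estimators attain the price, up to a constant, among all estimators of $g$. Under regularity conditions on the Fourier transform of the errors, we determine its order. On the line it is $\log\log n$ for Gaussian errors and $n^{1/14}$ for Laplace errors. For Gaussian errors and $d\ge2$ it is $(\log n/\log\log n)^{(d-1)/2}$. For regular supersmooth errors, one nonlinear estimator attains the minimax risk over all densities up to a constant, for every $F$, as soon as $g$ has a bounded moment of any positive order. For regular ordinary smooth errors no estimator has this property.

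*Key words:* convolution model, linear functionals, plug-in estimator, kernel estimator, minimax risk, Lebesgue constant.

*2020 Mathematics Subject Classification:* 62G05, 62G20, 62C20.

## 1. Introduction

The observations are
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where all the $X_i$ and $\varepsilon_i$ are independent random vectors of $\mathbb R^d$. The errors have a known density $q$. The common density $g$ of the $X_i$ is an unknown element of the set $\mathcal G$ of all probability densities. The targets are the linear functionals $\int Fg$, $F\in\mathbb L_\infty$. An important example is
$$\Gamma_f(y)=\int f(x)q(y-x)g(x)\,dx,$$
the numerator of $\mathbb E(f(X)\mid Y=y)$.

One rarely needs only one functional. In nonlinear errors-in-variables regression, Taupin's criterion [15] requires $\Gamma_f(y)$ for every candidate regression function $f$ and many points $y$, and all these values are computed from the same deconvolution estimator of $g$. Matias and Taupin [11] proved, for Gaussian errors, that this method has the optimal rate when $f$ is a polynomial, and nearly so when $f$ is trigonometric. Is some estimator of $g$ optimal for every $f$, and indeed for every linear functional?

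**The estimators.** A *plug-in estimator* is a measurable function $\widehat g$ of the sample with values in $\mathbb L_1$. It need not be nonnegative or linear in the data. It estimates $\int Fg$ by $\widehat g(F)=\int F\widehat g$. Our lower bounds use only continuous compactly supported $F$, and hold equally for estimators whose values are finite signed measures. The *kernel estimators* are
$$\widehat g_k(x)=\frac1n\sum_{i=1}^nk(Y_i-x),\qquad k\in\mathbb L_1,\quad\int k=1.\tag{1}$$

Write $u^\star(t)=\int e^{i\langle t,x\rangle}u(x)\,dx$. We use two conditions on the errors. The first is assumed throughout.

**[N1]** The density $q$ is even, continuous and positive, and $q(x)\le C(1+|x|)^{-d-a_0}$ for some $a_0>0$.

**[N2]** We have $q^\star(t)=e^{-\Phi(|t|)}$ with $\Phi$ real. For some $\gamma\ge0$ and all large $\rho$, the function $\Phi$ is smooth, $\Phi'(\rho)\ge c\rho^{\gamma-1}$, and $|\Phi^{(i)}(\rho)|\le C_i\rho^{\gamma-i}$ for $i\ge1$. If $\gamma=0$, then also $\Phi(\rho)=\beta\log\rho+O(1)$ with $\beta>d$.

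The errors are *supersmooth* if $\gamma>0$. Examples are the standard Gaussian law ($\gamma=2$), the isotropic stable laws of index $\gamma$, and the logistic law ($\gamma=1$). They are *ordinary smooth* if $\gamma=0$, as is the Laplace law ($d=1$, $\beta=2$).

**Minimax risks.** The minimax risk of a single functional is
$$R_n(F)=\inf_{T_n}\sup_{g\in\mathcal G}\mathbb E^{1/2}\Big(T_n-\int Fg\Big)^2,$$
where $T_n$ is any estimator and may be tailored to $F$. For $\mathcal C\subset\mathcal G$, let $\Pi(\widehat g,\mathcal C)$ be the least $\Pi$ such that
$$\sup_{g\in\mathcal C}\mathbb E^{1/2}\Big(\widehat g(F)-\int Fg\Big)^2\le\Pi\,R_n(F)\qquad\text{for all }F\in\mathbb L_\infty.\tag{2}$$
The *price* of simultaneous estimation is $\Pi_n=\inf_{\widehat g}\Pi(\widehat g,\mathcal G)\ge1$.

**Previous results.** For Gaussian errors on the line, Taupin [15] bounded the risk for $\Gamma_f(y)$ for several classes of functions $f$. Matias and Taupin [11] obtained the minimax rate $(\log n)^{(2\ell+1)/4}/\sqrt n$ for polynomials of degree $\ell$. For trigonometric $f$ their pointwise bounds differ by $(\log n)^{1/4}$. Butucea and Comte [3] and Pensky [12] treat more general functionals, under conditions on the decay of the Fourier transforms involved.

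For one functional at a time there is a general theory, due to Donoho and Liu [6], Juditsky and Nemirovski [9], and Polyanskiy and Wu [13]. It shows that a sample mean $n^{-1}\sum\psi(Y_i)$ is minimax up to a constant. Our Lemma 2.1 is an instance of that theory. However, $\psi$ solves a convex program and is not linear in $F$, so these estimators do not come from a common $\widehat g$.

Simultaneous optimality has been studied in other settings. On a Hilbert ball, quadratic regularization is minimax among linear estimators for all linear functionals (Li [10]). Bickel and Ritov [2] showed that a rate-optimal density estimator cannot be efficient for all bounded functionals. Han [8] found a limit to the accuracy of plugging in one estimated distribution on a large alphabet.

In our model, if $\widehat g$ is a density and $q*\widehat g$ has Hellinger error $H$, the plug-in error is at most $C(1+\sqrt nH)R_n(F)$. With the bounds of Zhang [17] or Chen and Wu [4], this gives a logarithmic factor for Gaussian errors and compactly supported $g$. It gives nothing over $\mathcal G$. Zhang and Volgushev [18] obtain parametric plug-in rates when the mixing law has finite support.

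Our problem is also a statistical relative of the linearization of $K$-functionals [1]. Averaging over translations, and the logarithmic lower bound for Lebesgue constants, are classical ideas from the Lozinskii–Kharshiladze theorem (see [5, Chapter 6]).

**Results.** First, under [N1] alone, $\Pi_n$ has the order of an explicit extremal quantity and is attained, up to a constant, by a kernel estimator. Nonlinear methods cannot improve on it. Every nonnegative estimator, including maximum likelihood and Bayes estimators of the mixing law, loses a factor of at least $c\sqrt n$ over $\mathcal G$.

Secondly, we find the order of $\Pi_n$ under [N1] and [N2]. Some cases are:

| Errors | Order of $\Pi_n$ |
|---|---|
| Gaussian, Cauchy or logistic, $d=1$ | $\log\log n$ |
| Gaussian, $d\ge2$ | $(\log n/\log\log n)^{(d-1)/2}$ |
| Symmetric stable of index $\gamma<1$, $d=1$ | $(\log n)^{(1-\gamma)/(4\gamma)}$ |
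| Laplace, $d=1$ | $n^{1/14}$ |

In particular, one estimator of the type used in [11] is minimax within a factor $C\log\log n$ for all bounded linear functionals, and this order cannot be reduced.

Thirdly, for supersmooth errors, a nonlinear estimator satisfies (2) with a bounded factor on every moment class. No kernel estimator does so. For ordinary smooth errors, a power of $n$ is lost even under a moment condition. Thus the errors that make deconvolution hardest make simultaneous estimation easiest.

Section 2 describes $R_n(F)$. Sections 3 and 4 state the results, and Sections 5 and 6 prove them. Two technical lemmas are proved in Section 7.

We take $n\ge3$ and put $L=\log n$. Unless stated otherwise, the constants $c,C$ and those in $\asymp$ depend only on $q$ and $d$. They never depend on $n$ or $F$.

## 2. Some Properties of the Minimax Risk

For $j\in\mathbb Z^d$ let $I_j=j+[0,1)^d$, and define
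$$\|u\|_W=\sum_j\|u\|_{\mathbb L_2(I_j)},\qquad\|\psi\|_S=\sup_j\|\psi\|_{\mathbb L_2(I_j)}.$$
The space $S$ is the dual of $W$. Translations change these norms by at most a constant factor, and $\|u\|_W$ dominates both $\|u\|_1$ and $\|u\|_2$. For a finite signed measure $\mu$ of total variation $\|\mu\|_1$,
$$\|u*\psi\|_\infty\le C\|u\|_W\|\psi\|_S,\qquad\|\mu*u\|_W\le C\|\mu\|_1\|u\|_W,\qquad\|\mu*\psi\|_S\le C\|\mu\|_1\|\psi\|_S.$$
By [N1], $q\in W$ and
$$\sup_x\,(q*\psi^2)(x)\asymp\|\psi\|_S^2.\tag{3}$$

**Lemma 2.1.** *Whenever*
$$F=c_F+r+q*\psi,\qquad c_F\in\mathbb R,\ r\in\mathbb L_\infty,\ \psi\in S,\tag{4}$$
*we have $R_n(F)\le C(\|r\|_\infty+n^{-1/2}\|\psi\|_S)$. Conversely, every $F\in\mathbb L_\infty$ has a decomposition (4) with*
$$\|r\|_\infty+n^{-1/2}\|\psi\|_S\le CR_n(F).\tag{5}$$
*This remains true if $R_n(F)$ is defined with the mean absolute error.*

*Proof.* For the first claim, use the estimator $c_F+n^{-1}\sum\psi(Y_i)$ and (3).

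For the converse, take $\Delta\in\mathbb L_1$ with $\int\Delta=0$ and $\|\Delta\|_1+\sqrt n\|q*\Delta\|_W\le1/2$. Put $w_j=\|q*\Delta\|_{\mathbb L_2(I_j)}$ and $w=\sum w_j$. Let $g_0=\sum_j(w_j/w)\mathbf 1_{I_j}$, or any density if $w=0$. The functions
$$g_\pm=|\Delta|\pm\Delta+(1-\|\Delta\|_1)g_0$$
are densities. If $w>0$, then $q*g_-\ge cw_j/w$ on $I_j$, so in all cases the $\chi^2$-divergence of $q*g_+$ from $q*g_-$ is at most $Cw^2\le C/n$. The laws of the two samples thus have bounded Kullback–Leibler divergence. The two-point bound [16, Theorem 2.2] shows that every estimator has mean absolute error at least $c|\int F\Delta|$ under $g_+$ or $g_-$.

Hence the linear form $(\Delta,\sqrt n\,q*\Delta)\mapsto\int F\Delta$ has norm at most $CR_n(F)$ on a subspace of $\mathbb L_1\oplus W$. By the Hahn–Banach theorem, there are $r,\psi$ satisfying (5) such that $\int(F-r-q*\psi)\Delta=0$ whenever $\int\Delta=0$. This is (4). $\square$

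In particular $\|F-c_F\|_\infty\le C\sqrt nR_n(F)$. A fixed density, which ignores the data, therefore satisfies (2) with $\Pi=C\sqrt n$. For this reason we may assume in the proofs that $n$ is large.

For $k\in\mathbb L_1$, put $\|k\|_*=\sup\{\|k*F\|_S:\|F\|_\infty\le1\}$ and
$$\Lambda_n(k)=\|k*q\|_1+\sqrt n\,\|q-k*q*q\|_W+\frac{\|k\|_*}{\sqrt n}.\tag{6}$$

**Lemma 2.2.** *Every kernel estimator satisfies $\Pi(\widehat g_k,\mathcal G)\le C\Lambda_n(k)$.*

*Proof.* Let $\mu=k*q$, so that $\|\mu\|_1\ge1$, and decompose $F$ as in (4) and (5). The estimator $\widehat g_k(F)$ is the sample mean of $k*F=c_F+k*r+\mu*\psi$. Its bias is at most
$$\|\mu*F-F\|_\infty\le(1+\|\mu\|_1)\|r\|_\infty+C\|q-\mu*q\|_W\|\psi\|_S.$$
By (3), its standard deviation is at most $Cn^{-1/2}(\|k\|_*\|r\|_\infty+\|\mu\|_1\|\psi\|_S)$. $\square$

## 3. Estimation over All Densities: Upper and Lower Bounds

The first theorem says that no estimator can improve on the best bound given by Lemma 2.2.

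**Theorem 3.1.** *Under* [N1],
$$\Pi_n\asymp\inf\Big\{\Lambda_n(k):k\in\mathbb L_1,\ \int k=1\Big\}\asymp\inf_k\Pi(\widehat g_k,\mathcal G).$$
*Moreover, every nonnegative plug-in estimator satisfies $\Pi(\widehat g,\mathcal G)\ge c\sqrt n$.*

**Remark 1.** The proof uses laws with so many distant atoms that each observation is isolated. On such laws any estimator behaves, on average, like a kernel estimator. Distant translates of a function $F$ can also be added together at no cost in the bound of Lemma 2.1, while the biases of the estimator add up.

We next solve the extremal problem.

**Theorem 3.2.** *Assume* [N1] *and* [N2]. *If $\gamma=0$, then*
$$\Pi_n\asymp n^{d/(8\beta-2d)}.$$
*If $\gamma>0$, then*
$$\Pi_n\asymp(\log n)^{(d-\gamma)/(4\gamma)}+\begin{cases}\log\log n,&d=1,\\[2pt](\log n/\log\log n)^{(d-1)/2},&d\ge2.\end{cases}$$

**Remark 2.** Two effects are at work. A narrow bump and a pure wave call for different frequency cut-offs, which produces the power of $n$ and the first term above. With supersmooth errors the cut-off must also be abrupt, and the second term is its Lebesgue constant.

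We now return to the model of [11]. Fix, for the rest of the paper, a smooth nonincreasing function $\vartheta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For standard Gaussian errors on the line, define $k$ by
$$k^\star(t)=e^{t^2/2}\,\vartheta\big((t^2-\log n)/2\big),\tag{7}$$
and put $\widehat\Gamma_f(y)=\int f(x)q(y-x)\widehat g_k(x)\,dx$. This is the estimator of [11] with cut-off $\sqrt{\log n}$, except that the kernel now depends on $n$.

**Corollary 3.1.** *Let $d=1$ and let the errors be standard Gaussian.*

(i) *For every $f$ and $y$ such that $f\,q(y-\cdot)$ is bounded,*
$$\sup_{g\in\mathcal G}\mathbb E^{1/2}\big(\widehat\Gamma_f(y)-\Gamma_f(y)\big)^2\le C\log\log n\ \inf_{T_n}\sup_{g\in\mathcal G}\mathbb E^{1/2}\big(T_n-\Gamma_f(y)\big)^2.$$

(ii) *For every bounded $f$ and $2\le p<\infty$,*
$$\sup_{g\in\mathcal G}\mathbb E\|\widehat\Gamma_f-\Gamma_f\|_p\le C_p(\log n)^{1/4}\inf_{T_n}\sup_{g\in\mathcal G}\mathbb E\|T_n-\Gamma_f\|_p.$$

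*The constants do not depend on $f$ or $y$.*

For any such $f$, the bias and variance of one explicit estimator therefore determine the minimax risk within these factors. No separate lower bound construction is needed.

## 4. Estimation under a Moment Condition: Upper and Lower Bounds

The laws behind Theorem 3.1 are very diffuse. For supersmooth errors, diffuse laws are the only obstacle. For $a,M>0$, let $\mathcal G_a(M)=\{g\in\mathcal G:\int|x|^ag\le M\}$.

**Theorem 4.1.** *Assume* [N1] *and* [N2] *with $\gamma>0$. There is a plug-in estimator $\widehat g$ such that, for all $g\in\mathcal G$ and all $F\in\mathbb L_\infty$,*
$$\mathbb E\Big(\widehat g(F)-\int Fg\Big)^2\le C\Big[1+(\log n)^C\,\mathbb P\big(|X_1|>n^{1/(4d)}\big)\Big]R_n(F)^2.\tag{8}$$
*In particular, $\sup_n\Pi(\widehat g,\mathcal G_a(M))<\infty$ for all $a,M>0$.*

The benchmark in (8) is the minimax risk over $\mathcal G$, as in [11]. We make no comparison with the minimax risk over the smaller class $\mathcal G_a(M)$.

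**Remark 3.** No sequence of kernel estimators satisfies (8). Suppose that $\widehat g_k$ satisfies (2) for the densities supported in some cube. By translation invariance, it does so for every translate of that cube. Any $g$ is a mixture of such densities. Mixing averages the biases, and adds to the average variance at most $n^{-1}(\|F-c_F\|_\infty+\Pi R_n(F))^2$. Hence $\Pi_n\le C(\Pi+1)$, whereas $\Pi_n\to\infty$ by Theorem 3.2.

Supersmoothness cannot be dropped from Theorem 4.1.

**Theorem 4.2.** *Assume* [N1] *and* [N2] *with $\gamma=0$. Let $0<a<a_0$ and let $M$ be large enough. For every*
$$\kappa<\frac{d}{2\beta+d}\cdot\frac{d}{8\beta-2d}$$
*and all large $n$, every plug-in estimator satisfies $\Pi(\widehat g,\mathcal G_a(M))\ge n^\kappa$.*

For Laplace errors this applies to every $a>0$ and every $\kappa<1/70$. We do not claim that this exponent is sharp.

## 5. Proofs of the Results over All Densities

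### 5.1. Proof of Theorem 3.1 (reduction to kernel estimators)

Let $\Pi=\Pi(\widehat g,\mathcal G)<\infty$. By Lemma 2.2, it suffices to construct $k$ with $\int k=1$ and $\Lambda_n(k)\le C\Pi$.

Let $C_c$ denote the continuous compactly supported functions. For $F\in C_c$, inequality (2) extends from densities to all probability laws $G$ of $X_1$. Indeed, when $G$ is mollified, the density of the observations converges pointwise and $\int F\,dG$ converges, so Fatou's lemma applies. For $F\in C_c$ put
$$\|F\|_{(n)}=\inf_{\psi\in C_c}\big\{\|F-q*\psi\|_\infty+n^{-1/2}\|\psi\|_S\big\}\le\|F\|_\infty.$$

*Step 1: Many distant atoms.* Let $\theta_1,\dots,\theta_N$ be independent and uniform on $[-A,A]^d$. Given these points, draw the sample with $G=N^{-1}\sum_j\delta_{\theta_j}$. Let $n_j$ be the number of observations that come from $\theta_j$. For $F\in C_c$, put $F_j=F(\cdot-\theta_j)$ and $Z_j=\widehat g(F_j)$.

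Fix signs $\sigma_j=\pm1$ and apply (2), conditionally on the $\theta_j$, to $\sum_j\sigma_jF_j$. The minimax risk of this function never exceeds $N\|F\|_\infty$. Let $A\to\infty$ with $N$ fixed. The mutual distances of the $\theta_j$ tend to infinity in probability, so $\int F_j\,dG=F(0)/N$ with probability tending to one.

For $\psi\in C_c$, the function $r=F-q*\psi$ vanishes at infinity. Therefore, as the distances grow,
$$\Big\|\sum_j\sigma_jr(\cdot-\theta_j)\Big\|_\infty\le\|r\|_\infty+o(1),\qquad\Big\|\sum_j\sigma_j\psi(\cdot-\theta_j)\Big\|_S\le C\|\psi\|_S.$$
Lemma 2.1 then gives, with $C$ independent of $N$,
$$\limsup_{A\to\infty}\mathbb E\Big(\sum_j\sigma_j\big(Z_j-F(0)/N\big)\Big)^2\le C\Pi^2\|F\|_{(n)}^2.\tag{9}$$

Write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on the integers, first in $A$ and then in $N$. It is linear and preserves inequalities. Define the linear form $\lambda(F)=\operatorname{Lim}\sum_j\mathbb EZ_j$. Taking all $\sigma_j=1$ in (9), and then averaging (9) over the signs, we obtain
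$$|\lambda(F)-F(0)|\le C\Pi\|F\|_{(n)},\qquad\operatorname{Lim}\sum_j\mathbb EZ_j^2\le C\Pi^2\|F\|_\infty^2.\tag{10}$$

*Step 2: Only atoms observed once contribute.* On $\{n_j=0\}$ the sample does not involve $\theta_j$. Integrating over $\theta_j$ gives
$$\mathbb E\,Z_j\mathbf 1_{n_j=0}=(2A)^{-d}\,\mathbb E\big[\widehat g(F*\mathbf 1_{[-A,A]^d})\mathbf 1_{n_j=0}\big].$$
By (2), this is at most $(2A)^{-d}(\Pi+1)\|F\|_1$ in modulus, which tends to zero as $A\to\infty$. Also $\sum_j\mathbb P(n_j\ge2)\le n^2/N$. By (10) and the Cauchy–Schwarz inequality, it follows that
$$\lambda(F)=\operatorname{Lim}\sum_j\mathbb E\,Z_j\mathbf 1_{n_j=1}.$$

On $\{n_j=1\}$, let $e_j$ be the error of the observation that comes from $\theta_j$. For $u$ with $\int u^2/q<\infty$, put
$$B(F,u)=\operatorname{Lim}\sum_j\mathbb E\Big[Z_j\mathbf 1_{n_j=1}\frac{u(e_j)}{q(e_j)}\Big].$$
Since $\sum_j\mathbb P(n_j=1)\le n$, we have $B(F,u)^2\le Cn\Pi^2\|F\|_\infty^2\int u^2/q$. Hence $B(F,u)=\int(\Psi F)u$ for a linear operator $\Psi$ satisfying
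$$\int(\Psi F)^2q\le Cn\Pi^2\|F\|_\infty^2,\qquad\int(\Psi F)\,q=\lambda(F).\tag{11}$$

*Step 3: The operator $\Psi$ commutes with translations.* Let $u\in C_c$. On $\{n_j=1\}$, let $\widehat g^{\,y}$ be the estimator computed after the observation from $\theta_j$ has been replaced by $y$. It does not involve $\theta_j$. The $j$th term in the definition of $B(F,u)$ equals
$$(2A)^{-d}\int_{[-A,A]^d}H(\theta)\,d\theta,\qquad H(\theta)=\mathbb E\Big[\mathbf 1_{n_j=1}\int\widehat g^{\,y}\big(F(\cdot-\theta)\big)\,u(y-\theta)\,dy\Big].$$
Translating both $F$ and $u$ by $x$ replaces $H(\theta)$ by $H(\theta+x)$. The two integrals differ only through the event that $\theta_j$ is within $|x|$ of the boundary of the cube. This event has probability $O(1/A)$, so by Cauchy–Schwarz its contribution vanishes, for the original pair and for the translated pair. Thus $B$ is invariant, and $\Psi$ commutes with translations. By (11) and (3),
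$$\|\Psi F\|_S\le C\sqrt n\,\Pi\|F\|_\infty.\tag{12}$$

*Step 4: Construction of the kernel.* By (10), $\lambda(F)=(\mu*F)(0)$ for a signed measure $\mu$ with $\|\mu\|_1\le C\Pi$. By (11) and Step 3, $q*\Psi F=\mu*F$.

For $\psi\in C_c$, approximate $q*\psi$ uniformly by elements of $C_c$. Then (10) yields
$$|((\mu*q-q)*\psi)(0)|\le C\Pi n^{-1/2}\|\psi\|_S.$$
Taking the supremum over $\psi$ gives $\|q-\mu*q\|_W\le C\Pi/\sqrt n$.

Let $\eta\in C_c$ be a probability density. By (12), the form $F\mapsto(\eta*\Psi F)(0)$ is bounded for the uniform norm. So $F\mapsto\eta*\Psi F$ is convolution with a finite measure. Convolving once more with $\eta$, we obtain $k_0\in\mathbb L_1$ such that
$$k_0*F=\eta*\eta*\Psi F\quad(F\in C_c),\qquad k_0*q=\eta*\eta*\mu.$$
Hence $\|k_0*q\|_1\le C\Pi$. Also $\|k_0\|_*\le C\sqrt n\,\Pi$, because a bounded function is an almost everywhere limit of elements of $C_c$ with the same bound. Choose $\eta$ so concentrated at $0$ that $\|q-\eta*\eta*q\|_W\le n^{-1/2}$. Then $\Lambda_n(k_0)\le C\Pi$.

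In particular $|1-\int k_0|\le C\Pi/\sqrt n$. The kernel $k=k_0+(1-\int k_0)q$ therefore has integral one and satisfies $\Lambda_n(k)\le C\Pi$.

*Step 5: Nonnegative estimators.* If $\widehat g\ge0$, then $\Psi$ preserves positivity. So $k_0\ge0$ and $|k_0^\star|\le1+C\Pi/\sqrt n$. Fix $t$ with $0<q^\star(t)<1$. Then
$$C\Pi/\sqrt n\ge q^\star(t)\,|1-k_0^\star(t)q^\star(t)|\ge q^\star(t)(1-q^\star(t))-C\Pi/\sqrt n,$$
which gives $\Pi\ge c\sqrt n$. $\square$

### 5.2. Proof of Theorem 3.2 (lower bounds)

We write $\Phi$ for $\Phi(|t|)$, and $T(s)=\Phi^{-1}(s)$ for large $s$. By [N2], $T(s)\asymp s^{1/\gamma}$ if $\gamma>0$, and $T(s)\asymp e^{s/\beta}$ if $\gamma=0$. In both cases $T'(s)\asymp T(s)^{1-\gamma}$.

Let $\int k=1$, and put $\Lambda=\Lambda_n(k)$, $\mu=k*q$ and $m=\mu^\star$. Testing $\|k\|_*$ on sines and cosines gives $|k^\star|\le2\|k\|_*$. Hence
$$|m|\le2\Lambda\sqrt n\,e^{-\Phi},\qquad|1-m|\le\frac{\Lambda e^{\Phi}}{\sqrt n},\qquad\int|1-m|^2e^{-2\Phi}\le\frac{C\Lambda^2}{n}.\tag{13}$$
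Put $s_\pm=L/2\pm\log(2^{d+4}\Lambda)$. Then $|m|\le2^{-d-3}$ where $\Phi\ge s_+$, and $|1-m|\le2^{-d-3}$ where $\Phi\le s_-$.

The set $\{s_+\le\Phi\le s_++1\}$ has volume of order $T(s_+)^{d-\gamma}$. The last inequality in (13) therefore gives
$$T(s_+)^{d-\gamma}\le C\Lambda^4.\tag{14}$$
If $\gamma=0$, this reads $(\Lambda\sqrt n)^{d/\beta}\le C\Lambda^4$, that is, $\Lambda\ge cn^{d/(8\beta-2d)}$.

Now let $\gamma>0$. We may assume that $\Lambda\le L^C$, since otherwise there is nothing to prove. Then $s_\pm\sim L/2$, and (14) gives $\Lambda\ge cL^{(d-\gamma)/(4\gamma)}$.

For the second term, put $T=T(L/2)$ and $\delta=C(\log L)/L$. For $C$ large, $m$ is within $2^{-d-3}$ of $1$ on $\{T/2\le|t|\le(1-\delta)T\}$, and within $2^{-d-3}$ of $0$ on $\{|t|\ge(1+\delta)T\}$.

If $d=1$, we use the boundedness of the sine integral:
$$\frac12\log\frac1{2\delta}\le\Big|\int_{\delta T}^{T/2}\frac{m(T-u)-m(T+u)}u\,du\Big|\le2\int|\mu(x)|\,\Big|\int_{\delta T}^{T/2}\frac{\sin ux}u\,du\Big|\,dx\le C\Lambda.$$
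Thus $\Lambda\ge c\log L$.

If $d\ge2$, the mean of $m$ over the sphere of radius $\rho$ is $\overline m(\rho)=\int\mu(x)\,\omega(\rho|x|)\,dx$. Here $\omega$ is the radial profile of the Fourier transform of the uniform law on the unit sphere. It satisfies $|\omega^{(i)}(u)|\le C_i(1+u)^{-(d-1)/2}$ for all $i\ge0$; see [14, Chapter VIII].

Take the $d$th finite difference of $\overline m$ with step $2\delta T$, starting at $(1-\delta)T$. Its modulus is at least $1/2$, since the first value is close to $1$ and the others are close to $0$. It is also at most
$$C\int|\mu(x)|\,(T|x|)^{-(d-1)/2}\min(1,\delta T|x|)^d\,dx\le C\Lambda\,\delta^{(d-1)/2}.$$
Thus $\Lambda\ge c(L/\log L)^{(d-1)/2}$. Theorem 3.1 transfers all these bounds to $\Pi_n$. $\square$

### 5.3. Proof of Theorem 3.2 (upper bounds)

Let $T\ge1$ and $0<b\le CT$. Call a smooth function a *$(T,b)$-shell* if it vanishes outside $\{||t|-T|\le Cb\}$ and its derivatives of order $i$ are bounded by $Cb^{-i}$ for $0\le i\le d+1$.

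**Lemma 5.1.** *If $u^\star$ is a $(T,b)$-shell and $b_1=\min(b,1)$, then*
$$\|u\|_1\le C(T/b)^{(d-1)/2},\qquad\|(1+b_1|x|)u\|_W\le C(T^{d-1}b)^{1/2}b_1^{-d/2},\qquad\|u\|_*\le Cb_1^{-(d-1)/2}.$$

Suppose that $\chi$ is supported in $[s-2v,s+2v]$ and $|\chi^{(i)}|\le C_iv^{-i}$. By [N2] and the chain rule, $\chi(\Phi)$ is then a $(T(s),vT(s)^{1-\gamma})$-shell. This holds for large $s$ if $v=1$, and also for $1\le v\le s/4$ if $\gamma>0$.

Fix a large integer $j_0$ and use the partition
$$1=\vartheta(\Phi-j_0)+\sum_{j>j_0}\vartheta_j,\qquad\vartheta_j=\vartheta(\Phi-j)-\vartheta(\Phi-j+1).\tag{15}$$
The first term is smooth and compactly supported. Since $q^\star$ has no zero, Wiener's lemma gives an integrable function whose Fourier transform equals $1/q^\star$ on this support.

For $s$ large and $1\le w\le s/4$, with $w=1$ if $\gamma=0$, define
$$m_w=\vartheta\big((\Phi-s)/w\big),\qquad k^\star=m_we^{\Phi}.$$
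The functions $e^{j}\vartheta_j(1-m_w)e^{-\Phi}$ and $e^{-j}\vartheta_jm_we^{\Phi}$ are $(T(j),T(j)^{1-\gamma})$-shells. So $k\in\mathbb L_1$ and $\int k=1$. Put
$$b_1(s)=\min\big(1,T(s)^{1-\gamma}\big),\qquad P(s)=T(s)^{(d-\gamma)/2}b_1(s)^{-d/2},\qquad Q(s)=b_1(s)^{-(d-1)/2}.$$
Summing the bounds of Lemma 5.1 over (15), we get
$$\|q-k*q*q\|_W\le C\sum_{j\ge s-1}e^{-j}P(j)\le Ce^{-s}P(s),\tag{16}$$
$$\|k\|_*\le C+C\sum_{j_0<j\le s+w+1}e^jQ(j)\le Ce^{s+w}Q(s).\tag{17}$$

If $\gamma=0$, then $m_1$ is a $(T,T)$-shell with $T=T(s)$. Hence
$$\Lambda_n(k)\le C\big(1+\sqrt n\,T^{d/2-\beta}+T^\beta/\sqrt n\big).$$
The choice $T^{2\beta-d/2}=n$ gives the result.

If $\gamma>0$, let $I$ be the largest integer with $2^Iw\le s/4$, and write
$$m_w=m_{2^Iw}+\sum_{0\le i<I}(m_{2^iw}-m_{2^{i+1}w}).\tag{18}$$
The first term is a $(T(s),T(s))$-shell. The $i$th difference is a $(T(s),2^iwT(s)^{1-\gamma})$-shell. By Lemma 5.1, $\|k*q\|_1$ is at most $C\log s$ if $d=1$, and at most $C(s/w)^{(d-1)/2}$ if $d\ge2$.

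Take $s=L/2+\frac12\log(P(L)/Q(L))$. By (16) and (17), the other two terms of $\Lambda_n(k)$ are at most $Ce^w(P(L)Q(L))^{1/2}\asymp e^wL^{\zeta}$, where
$$\zeta=\frac{d-\gamma}{4\gamma}\quad\text{if }\gamma\le1,\qquad\zeta=\frac{d-1}{4}\Big(2-\frac1\gamma\Big)\quad\text{if }\gamma\ge1.$$
If $d\ge2$ and $\zeta<(d-1)/2$, take $w=c\log L$ with $0<c<(d-1)/2-\zeta$. Otherwise take $w=1$. In each case $\Lambda_n(k)$ is at most a constant times the stated rate, and Lemma 2.2 concludes the proof. $\square$

### 5.4. Proof of Corollary 3.1

For $d=1$ and $\gamma=2$ we have $P=Q=1$, so the kernel of Section 5.3 is (7). This proves (i). Lemma 5.1, applied to (15) and (18), also gives
$$\|k\|_1\le C\sqrt n,\qquad\|k*q\|_W\le CL^{1/4}.$$

Let $R$ be the minimax risk in (ii). For $v$ in the unit ball of the dual of $\mathbb L_p$, we have $\int v\,\Gamma_f=\int F_vg$ with $F_v=f\,(q*v)$. The minimax mean absolute error for this functional is at most $R$. By Lemma 2.1, $F_v$ has a decomposition (4) with $\|r\|_\infty+n^{-1/2}\|\psi\|_S\le CR$. The proof of Lemma 2.2 and duality give $\|\mathbb E\widehat\Gamma_f-\Gamma_f\|_p\le CR\log L$.

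Write $\widehat\Gamma_f=n^{-1}\sum\xi(Y_i)$, where $\xi(z)\in\mathbb L_p$ satisfies $\int v\,\xi(z)=(k*F_v)(z)$. Then
$$\|k*F_v-c_{F_v}\|_\infty\le\|k\|_1\|r\|_\infty+C\|k*q\|_W\|\psi\|_S\le C\sqrt nL^{1/4}R.$$
Thus $\|\xi(z)-\xi(z')\|_p\le C\sqrt nL^{1/4}R$ for all $z,z'$. Since $p\ge2$, symmetrization and Khintchine's inequality give $\mathbb E\|\widehat\Gamma_f-\mathbb E\widehat\Gamma_f\|_p\le C_pL^{1/4}R$. $\square$

## 6. Proofs of the Results under a Moment Condition

### 6.1. Proof of Theorem 4.1 (upper bound for supersmooth errors)

The optimal decomposition (4) is not linear in $F$, because it is optimal for uniform norms. We replace these by weighted quadratic norms, with a weight learned from half of the sample. The starting point is a ridge-type filter (compare [7]).

**Lemma 6.1.** *Let $\gamma>0$ and let $n$ be large. There is an even $\mu\in W$ with $\mu^\star=q^\star/(q^\star+n^{-1/2})$. For a constant $C_1>0$ and $K=L^{C_1}$, it satisfies*
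$$\|\mu\|_W\le K,\qquad\|\mu\mathbf 1_{|x|>A}\|_W\le K/A+Cn^{-1/2}\quad(A\ge1).$$

From now on $A=n^{1/(4d)}$ and $p_n=\mathbb P(|X_1|>A)$.

*Step 1: The weight.* Let $U_0$ be a density with $U_0(x)\asymp(1+|x|)^{-d-1}$ whose Fourier transform is supported in the unit ball. To obtain one, convolve $(1+|x|)^{-d-1}$ with a nonnegative Schwartz function having such a Fourier transform, and normalize. Let $V_0$ be an even Schwartz function with $V_0^\star=1$ on the unit ball. Put
$$T_1=T(L/10),\quad T_2=T(L+1),\quad U=T_1^dU_0(T_1\,\cdot),\quad V=T_2^dV_0(T_2\,\cdot).$$
Since $\gamma>0$, we have $T_1\asymp T_2$. We claim that
$$|V|\le CU,\qquad\|q-V*q\|_W\le Cn^{-1/2}.\tag{19}$$
The first bound is immediate. For the second, let $q_1^\star=(1-\vartheta(\Phi-L))q^\star$. Then $q-V*q=q_1-V*q_1$, and $\|q_1\|_W\le CP(L)/n$ by (16).

Let $\phi_n$ be the empirical characteristic function of the first $\lfloor n/2\rfloor$ observations. In a fixed sequence that is $\mathbb L_1$-dense in $\mathcal G$, let $\widetilde g$ be the first element that minimizes $\int_{|t|\le T_1}|\widetilde g^\star q^\star-\phi_n|$ to within $n^{-1/2}$. Put
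$$\nu=U*\widetilde g,\qquad\overline g=U*g,\qquad D=\|\nu-\overline g\|_\infty.$$
On $\{|t|\le T_1\}$ we have $q^\star\ge n^{-1/10}$. Fourier inversion and Minkowski's inequality give
$$\mathbb E^{1/2}D^2\le CT_1^dn^{-2/5}\le Cn^{-1/3}.\tag{20}$$

Let $\pi=p_n+A^{-\min(1,a_0)}+A^dD$. Both $\nu$ and $\overline g$ are probability densities. Comparing them on $\{|x|\le2A\}$, and using the tails of $U$ and $q$, we find
$$\|\nu-\overline g\|_1+\int_{|x|>3A}(\nu+q*\nu)\le C\pi.\tag{21}$$

*Step 2: The estimator.* For $F\in\mathbb L_\infty$ and $v\in S$, put
$$r_v=F-\mu*(F+v),\qquad\psi_v=\sqrt n\,(r_v+v).$$
The identity $q-\mu*q=n^{-1/2}\mu$ shows that $F=r_v+q*\psi_v$ for every $v$. It also shows that any decomposition $F=r+q*\psi$ is obtained in this way, from $v=n^{-1/2}\psi-r$.

Let $\widehat v$ be the unique minimizer over $\mathbb L_2$ of
$$J(v)=\int r_v^2\,\nu+\int(r_v+v)^2(q*\nu)+A^{-d}\int v^2.$$
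Define $\widehat g_1(F)$ as the mean of $(V*\psi_{\widehat v})(Y_i)$ over the second half of the sample.

This is a plug-in estimator. Indeed, $\widehat v$ is a bounded linear function of $r_0=F-\mu*F$, viewed in $\mathbb L_2(\nu+q*\nu)$. Hence $(V*\psi_{\widehat v})(y)=\int r_0\,\xi_y$ for some $\xi_y\in\mathbb L_1$ depending continuously on $y$. This integral equals $\int F(\xi_y-\mu*\xi_y)$.

We first bound the risk of $\widehat g_1$ when
$$F=r+q*\psi,\qquad\|r\|_\infty+n^{-1/2}\|\psi\|_S\le1.\tag{22}$$

*Step 3: The minimum of $J$.* Let $v^*=n^{-1/2}\psi-r$, so that $\|v^*\|_S\le1$ and $r_{v^*}=r$. Then $r_0=r+\mu*v^*$, and so $\|r_0\|_\infty\le CK$.

Take $v=v^*\mathbf 1_{|x|\le4A}$. We have $A^{-d}\int v^2\le C$, and $\int v^2(q*\nu)\le C$ by (3). Moreover,
$$r_v=r+\mu*(v^*\mathbf 1_{|x|>4A}).$$
By Lemma 6.1, $|r_v|\le CK$ everywhere and $|r_v|\le C$ on $\{|x|\le3A\}$. With (21), this gives
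$$J(\widehat v)\le J(v)\le C(1+K^2\pi).\tag{23}$$

*Step 4: The risk.* Condition on the first half of the sample. The bias of $\widehat g_1(F)$ is
$$\int F\,(V*g-g)-\int r_{\widehat v}\,(V*g).$$
By (19) and (22), the first integral is bounded by $C$, and the square of the second by $C\int r_{\widehat v}^2\,\overline g$. Since $(V*\psi_{\widehat v})^2\le C|V|*\psi_{\widehat v}^2$, the variance is at most $C\int(r_{\widehat v}+\widehat v)^2(q*\overline g)$.

In these two integrals, use $\overline g\le\nu+|\overline g-\nu|$. The contribution of $\nu$ is at most $J(\widehat v)$. For the remainder, write $r_{\widehat v}=r_0-\mu*\widehat v$, and note that $\|\mu*\widehat v\|_2\le\|\widehat v\|_2$ because $0\le\mu^\star\le1$. The conditional mean squared error is thus at most
$$C\big(1+J(\widehat v)+\|r_0\|_\infty^2\|\overline g-\nu\|_1+D\|\widehat v\|_2^2\big)\le C(1+K^2\pi)(1+A^dD).$$
Here we used (21), (23) and $\|\widehat v\|_2^2\le A^dJ(\widehat v)$. By (20), $\mathbb E^{1/2}(A^dD)^2\le Cn^{-1/12}$, while $K$ is a power of $\log n$. Hence, under (22),
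$$\mathbb E\Big(\widehat g_1(F)-\int Fg\Big)^2\le C(1+K^2p_n).\tag{24}$$

*Step 5: Constant functions.* Define $\widehat g=\widehat g_1+(1-\int\widehat g_1)q$. For any $F$, take (4) and (5), and put $F_0=F-c_F$. Then
$$\widehat g(F)-\int Fg=\Big(\widehat g_1(F_0)-\int F_0g\Big)-\big(\widehat g_1(1)-1\big)\int F_0q.$$
We have $|\int F_0q|\le C\sqrt nR_n(F)$. By homogeneity, (24) applies to $F_0$ with the factor $CR_n(F)^2$, and to $1=q*1$ with the factor $1/n$. This proves (8). The last claim of the theorem follows from Markov's inequality. $\square$

### 6.2. Proof of Theorem 4.2 (lower bound for ordinary smooth errors)

Put $\alpha_0=\beta-d/2$. Fix a noninteger $\alpha\in(0,\alpha_0)$ and an integer $\ell>\beta$. Constants may now depend on $\alpha$ and $\ell$. Let $T=\lceil n^{1/(2\beta+d)}\rceil$, and cut $[0,1]^d$ into $N=T^d$ equal cubic cells.

*Step 1: Construction of the family.* For $\theta\in[0,1]^d$, let $p_\theta$ be the polynomial of degree less than $\ell$, restricted to $[0,1]^d$, such that
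$$D_\theta=\delta_\theta-p_\theta(x)\,dx$$
annihilates all polynomials of degree less than $\ell$. It is also a polynomial of degree less than $\ell$ in $\theta$. Let $D_{j,\theta}$ be the image of $D_\theta$ under the scaling and translation that map $[0,1]^d$ onto the $j$th cell.

Let $g_0$ be the density proportional to $(1+|x|)^{-d-a_0}$. For $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$, put
$$G_{\boldsymbol\theta}=g_0\,dx+\frac{c_0}N\sum_{j=1}^ND_{j,\theta_j}.$$
For a small constant $c_0$, this is a probability law and $G_{\boldsymbol\theta}\ge g_0/2$. So $h_{\boldsymbol\theta}=q*G_{\boldsymbol\theta}\ge cg_0$. Its moment of order $a$ is bounded uniformly in $n$ and $\boldsymbol\theta$. Let $\Pi=\Pi(\widehat g,\mathcal G_a(M))<\infty$ with $M$ large. As in Section 5.1, inequality (2) holds under every $G_{\boldsymbol\theta}$ for $F\in C_c$.

*Step 2: The likelihood is smooth in each atom.* We claim that the map $\theta\mapsto q*D_{j,\theta}$, with values in $\mathbb L_2(1/g_0)$, has Hölder norm of order $\alpha$ at most $CT^{-\alpha_0}$.

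The Hölder norm of $\theta\mapsto D_\theta^\star(z)$ is at most $C\min(|z|^\ell,|z|^\alpha)$. Moreover,
$$\int|t|^{-2\beta}\min\big(|t/T|^{2\ell},|t/T|^{2\alpha}\big)\,dt\le CT^{-2\alpha_0}.$$
Plancherel's theorem proves the claim for the part of the norm that comes from points within distance $1$ of $[0,1]^d$.

For the other points, note that all derivatives of $q$ are $O(g_0(x))$ on $\{|x|\ge1\}$. Indeed, split $q^\star$ by means of $\vartheta(\Phi-j_0)$. The low frequency part of $q$ is its convolution with a Schwartz function. The high frequency part has a Fourier transform whose derivatives of order $i$ are $O((1+|t|)^{-\beta-i})$, so it decreases rapidly, with its derivatives, away from $0$. Taylor's formula and the vanishing moments of $D_\theta$ now bound the remaining part of the norm by $CT^{-\ell}$. The claim follows.

Fix $\boldsymbol\theta$ and $j$, and replace $\theta_j$ by $\theta$. The likelihood ratio of the sample with respect to $\boldsymbol\theta$ is
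$$\mathcal L_\theta=\prod_{i=1}^n\big(1+u_\theta(Y_i)\big),\qquad u_\theta=\frac{c_0}N\,\frac{q*(D_{j,\theta}-D_{j,\theta_j})}{h_{\boldsymbol\theta}}.$$
The functions $u_\theta$ are centered under $h_{\boldsymbol\theta}$. The Hölder norm of $\theta\mapsto u_\theta$ in $\mathbb L_2(h_{\boldsymbol\theta})$ is at most $CT^{-d-\alpha_0}\le Cn^{-1/2}$. By Leibniz's rule, that of its $i$th tensor power is at most $(Cn^{-1/2})^i$.

Let $\nabla$ denote the $\ell$th finite difference in $\theta$, with step $\delta$ along the first coordinate axis. The terms in the expansion of $\mathcal L_\theta$ are orthogonal, so
$$\mathbb E_{\boldsymbol\theta}(\nabla\mathcal L_\theta)^2\le C\delta^{2\alpha}\sum_{i=1}^n\binom ni\Big(\frac Cn\Big)^i\le C\delta^{2\alpha}.\tag{25}$$

*Step 3: The test functions.* Let $\delta\le1/(3\ell)$, and put
$$\Theta=\delta\mathbb Z^d\cap[0,1]^d,\qquad\Theta_0=\Theta\cap[1/3,2/3]^d.$$
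For $x\in\Theta_0$, take a smooth bump of fixed shape and radius $\delta/3$, with maximum $1$ at $x$. Let $F_{j,x}$ be its copy in the $j$th cell. The $F_{j,x}$ have disjoint supports. Applying (2) to their sum with random signs gives
$$\sum_{j,x}\mathbb E_{\boldsymbol\theta}\,\widehat g(F_{j,x})^2\le(\Pi+1)^2.\tag{26}$$

Now let $F=\sum_j\pm F_{j,x_j}$, with one bump in each cell. Then $F=q*\psi$, where $\|\psi\|_2$ is bounded by a constant times the Sobolev norm of order $\beta$ of $F$. Interpolating between orders $0$ and $\ell$, this norm is at most $C(T/\delta)^\beta\delta^{d/2}$. Lemma 2.1 gives $R_n(F)\le C\delta^{-\alpha_0}N^{-1/2}$.

Let $b_j(\boldsymbol\theta)$ be the largest absolute bias of the estimators $\widehat g(F_{j,x})$, $x\in\Theta_0$, under $G_{\boldsymbol\theta}$. Choosing the points $x_j$ and the signs accordingly, we deduce from (2) that
$$\sum_jb_j(\boldsymbol\theta)\le C\Pi\,\delta^{-\alpha_0}N^{-1/2}.\tag{27}$$

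*Step 4: Conclusion.* For $0\le i\le\ell$, let $\boldsymbol\theta^{j,x,i}$ be $\boldsymbol\theta$ with $\theta_j$ replaced by $x+(i\delta,0,\dots,0)$. Apply $\nabla$, along these parameters, to the true value of the functional $F_{j,x}$. The polynomial part disappears, and the atom meets the bump only for $i=0$. The result therefore has modulus $c_0/N$. By (25) and Cauchy–Schwarz,
$$\frac{c_0}N\le2^\ell\sum_{i=0}^\ell b_j(\boldsymbol\theta^{j,x,i})+C\delta^\alpha\,\mathbb E_{\boldsymbol\theta}^{1/2}\,\widehat g(F_{j,x})^2.$$

Average over $\boldsymbol\theta\in\Theta^N$ and $x\in\Theta_0$, and sum over $j$. The law of $\boldsymbol\theta^{j,x,i}$ is bounded by a constant times the uniform law on $\Theta^N$. So (26) and (27) give
$$c_0\le C(\Pi+1)\big(\delta^{-\alpha_0}N^{-1/2}+\delta^{\alpha+d/2}N^{1/2}\big).$$
With $\delta=N^{-1/(\alpha+\beta)}$, we obtain $\Pi+1\ge cN^{1/2-\alpha_0/(\alpha+\beta)}$. As $\alpha\uparrow\alpha_0$, this exponent tends to $d/(8\beta-2d)$. Since $N\asymp n^{d/(2\beta+d)}$, the theorem follows. $\square$

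## 7. Proofs of Technical Lemmas

*Proof of Lemma 5.1.* The support of $u^\star$ has volume at most $CT^{d-1}b$. Plancherel's theorem gives
$$\|(1+b|x|)^{d+1}u\|_2\le C(T^{d-1}b)^{1/2}.$$
The first two bounds follow by Cauchy–Schwarz, because
$$\int(1+b|x|)^{-2d}\,dx\le Cb^{-d},\qquad\sum_j(1+b_1|j|)^{-2d}\le Cb_1^{-d}.$$

By duality, $\|u\|_*$ is at most the supremum of $\|u*v\|_1$ over the functions $v$ supported in $[-1,1]^d$ with $\|v\|_2\le1$. For such $v$, each derivative of $v^\star$ has bounded $\mathbb L_2$-norm. Sobolev's inequality on the cubes $I_j$ then gives $\sum_j\sup_{I_j}|\partial^\alpha v^\star|^2\le C_\alpha$ for every multi-index $\alpha$.

The support of $u^\star$ meets each $I_j$ in a set of volume at most $Cb_1$. Hence
$$\|\partial^\alpha(u^\star v^\star)\|_2\le Cb_1^{1/2-|\alpha|},\qquad|\alpha|\le d.$$
It follows that $\|u*v\|_1\le Cb_1^{-d/2}\|(1+b_1|x|)^d(u*v)\|_2\le Cb_1^{(1-d)/2}$. $\square$

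*Proof of Lemma 6.1.* Put $\epsilon=n^{-1/2}$ and $m=q^\star/(q^\star+\epsilon)=(1+e^{\Phi-L/2})^{-1}$. Use the partition (15). Each $\vartheta_jm$ is $\min(1,e^{L/2-j})$ times a $(T(j),T(j)^{1-\gamma})$-shell. Since $T(j)\asymp j^{1/\gamma}$, Lemma 5.1 shows that the sum $\mu_1$ of the corresponding inverse transforms satisfies
$$\|(1+|x|)\mu_1\|_W\le C\sum_jj^C\min(1,e^{L/2-j})\le L^C.$$

Write the first term of (15) as $\chi^\star$, with $\chi$ a Schwartz function. Let $v\in\mathbb L_1$ satisfy $v^\star=1/q^\star$ on the support of $\chi^\star$. For $\epsilon\|v\|_1\le1/2$,
$$\chi^\star m=\chi^\star+\chi^\star\sum_{i\ge1}(-\epsilon v^\star)^i.$$
The last term is the Fourier transform of a function $\mu_2$ with $\|\mu_2\|_W\le C\epsilon$. The function $\mu=\chi+\mu_1+\mu_2$ has the required properties. $\square$

## References

[1] J. Bergh and J. Löfström, *Interpolation Spaces*, Springer, 1976.

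[2] P. J. Bickel and Y. Ritov, *Nonparametric estimators which can be "plugged-in"*, Ann. Statist., 31 (2003), 1033–1053.

[3] C. Butucea and F. Comte, *Adaptive estimation of linear functionals in the convolution model and applications*, Bernoulli, 15 (2009), 69–98.

[4] J. Chen and Y. Wu, *Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation*, arXiv:2605.02070, 2026.

[5] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, 1966.

[6] D. L. Donoho and R. C. Liu, *Geometrizing rates of convergence, II and III*, Ann. Statist., 19 (1991), 633–701.

[7] P. Hall and A. Meister, *A ridge-parameter approach to deconvolution*, Ann. Statist., 35 (2007), 1535–1558.

[8] Y. Han, *On the high accuracy limitation of adaptive property estimation*, Proceedings of AISTATS, 2021.

[9] A. Juditsky and A. Nemirovski, *Nonparametric estimation by convex programming*, Ann. Statist., 37 (2009), 2278–2300.

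[10] K.-C. Li, *Minimaxity of the method of regularization on stochastic processes*, Ann. Statist., 10 (1982), 937–942.

[11] C. Matias and M.-L. Taupin, *Minimax estimation of linear functionals in the convolution model*, Math. Methods Statist., 13 (2004), No. 3.

[12] M. Pensky, *Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity*, Ann. Statist., 45 (2017), 1516–1541.

[13] Y. Polyanskiy and Y. Wu, *Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens*, arXiv:1902.05616.

[14] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[15] M.-L. Taupin, *Semi-parametric estimation in the nonlinear structural errors-in-variables model*, Ann. Statist., 29 (2001), 66–93.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] C.-H. Zhang, *Generalized maximum likelihood estimation of normal mixture densities*, Statist. Sinica, 19 (2009), 1297–1318.

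[18] Y. Zhang and S. Volgushev, *Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures*, arXiv:2604.12087, 2026.
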